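# Decentralized Parameter-Free Online Learning Is No Harder Than Transmitting the Comparator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online convex optimization in a Hilbert space when each link carries $b\ge1$ bits per round. Guarantees based on contractive compressors degrade with the ratio of the dimension to $b$, and they are empty in infinite dimension. We show that the dimension can be replaced by the description length of the comparator. We propose TOCO (TOurnament COin betting), a deterministic error-feedback algorithm that can be built from any code. On a graph of diameter $D$, its regret against a comparator $u$ whose direction has a $k$-bit description is at most $\varepsilon+\widetilde O(\|u\|\sqrt{T(D+k/b)})$. The bound holds on every loss sequence, with no knowledge of $T$, $\|u\|$, or $k$. We also prove a converse for sparse graphs. If any protocol attains a horizon-free guarantee that is smallest at the origin and grows at least like $\sqrt T$, then TOCO with a suitable code attains it at every comparator, up to logarithmic factors. This holds even if the given protocol is randomized and only handles losses that are constant in time.

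## I. Introduction

Networks of sensors and edge devices must often learn a shared model from streams that no single device sees in full. Decentralized online convex optimization (OCO) describes this task without statistical assumptions. Agents predict, observe local losses, exchange messages with their neighbors, and are compared with one fixed decision.

Two costs appear in the resulting bounds. The first is the scale of the decision. Classical methods pay for the radius of the whole domain, whereas parameter-free methods pay only for the norm of the actual comparator [3], [4].

The second is the size of a message. Ortega and Jafarkhani [1] combined parameter-free learning with compressed gossip, using a number of messages per round that grows linearly in time. Like most of the literature, they assume a compressor whose mean-square error is at most $(1-\omega)\|v\|^2$ on every input $v$. A $b$-bit compressor on $\mathbb R^d$ has $\omega=O(b/d)$ [12], and in infinite dimension no such compressor exists. Thus the first cost adapts to the comparator, while the second is still charged for the whole space.

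We ask whether the communication cost can also adapt to the comparator, and which comparator-dependent guarantees are possible at all. At round $t$, each of $N$ agents predicts a point $x_{n,t}$ in a real Hilbert space $\mathcal H$ and receives a convex $1$-Lipschitz loss $\ell_{n,t}$. With $\bar\ell_t=N^{-1}\sum_n\ell_{n,t}$, the *regret of agent $n$* and the *network regret* are

$$
R_{n,T}(u)=\sum_{t=0}^{T-1}\big(\bar\ell_t(x_{n,t})-\bar\ell_t(u)\big),\qquad R_T^{\rm net}(u)=\frac1N\sum_{n=1}^NR_{n,T}(u).
$$

There is an evident obstruction. If half of the agents always hold the loss $\|x-u\|$, then low regret forces them to transmit $u$ to the other half. We prove that, for horizon-free guarantees on sparse graphs, this is essentially the only obstruction beyond the usual $\sqrt T$. In the learning problem no agent knows $u$, and the best comparator is determined only in hindsight. Nevertheless, every way of transmitting comparators can be turned into a way of competing with them.

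Our contributions are the following.

- We introduce TOCO, a deterministic parameter-free algorithm that runs on any connected graph with as little as one bit per link per round.
- We bound its regret, on every loss sequence, by the accuracy with which a given code describes the comparator. The dimension does not appear, and the regret at the origin never exceeds a chosen $\varepsilon>0$.
- We obtain bounds that adapt to unknown sparsity or rank. We also obtain sublinear regret against every point of a separable Hilbert space with one-bit messages.
- We prove a converse that extracts a code from any protocol. On sparse graphs, this characterizes the achievable regular guarantees (Def. 3) up to logarithmic factors.

Section II discusses earlier work, and Section III fixes the model. Section IV presents the algorithm, Section V the results, and Section VI the main arguments. Section VII concludes, and the Appendix proves the auxiliary statements.

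## II. Related Work

*Parameter-free learning.* Coin betting converts a lower bound on wealth into comparator-adaptive regret [3], [4]. We use the shifted-exponential potential and the square-root lift of [1], and we combine learners by adding their predictions, as in [5]. Coin betting with noisy gradients was studied in [6].

*Decentralized learning with compression.* Parameter-free network regret was obtained in [2] for exact messages and in [1] for compressed messages. For tuned algorithms, the line of work [7]–[10] leads to the rate $\widetilde O(\omega^{-1/2}\mu^{-1/4}\sqrt T)$ of [10], where $\mu$ is the spectral gap. That rate is optimal for a worst-case compressor that drops messages at random [8]. With $b\le d$ bits it is at best $\mu^{-1/4}\sqrt{Td/b}$. Since $D=O(\mu^{-1/2}\log N)$ [27], our bound turns this product into a sum even for unstructured comparators. Our setting differs in that the encoder is ours to design and messages follow a spanning tree.

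Van der Hoeven, Hadiji, and van Erven [11] adapt to $\|u\|$ under a bit budget, for joint regret with one active agent per round. Their deterministic scheme needs about $dD\log T$ bits per round.

*Communication below the dimension.* The closest work in spirit is that of Acharya, De Sa, Foster, and Sridharan [13]. They obtain communication logarithmic in $d$ for $\ell_1$-bounded models, with related results for matrices. Their machines run one after another, use randomized sparsification, and know the comparator class. Lower bounds for compressed gradients appear in [14], and counting arguments for distributed convex optimization go back to [15].

| Method | Bits per link per round | Adapts to | Type | Regret, up to logarithms |
|---|---|---|---|---|
| DECO-EF [1] | grows linearly in $t$ | norm | expected | $(\lVert u\rVert+\sqrt N)\sqrt T$ |
| Ascent-FTRL [10] | $b\le d$ | known radius $r$ | expected | $r\mu^{-1/4}\sqrt{Td/b}$ at best |
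| Joint regret [11] | $b\gtrsim D\log d$ | norm | expected | $\lVert u\rVert\sqrt{(1+dD/b)DT}$ |
| TOCO | any $b\ge1$ | norm and length $k$ | every sequence | $\lVert u\rVert\sqrt{(D+k/b)T}$ |

Several of our tools are borrowed: one-bit Gaussian measurements [16], the reduction to a short list of seeds [17], greedy sign choices guided by a potential [18], and merging along a balanced tree [19]. We also use error feedback [20], blocking and interleaving [7], [21], and chaining [22]. The parts we believe to be new are the tournament that combines these tools under one betting potential, and the resulting equivalence between regret guarantees and codes.

## III. Setup

### A. Communication Graph

The $N\ge2$ agents lie on a known, connected, undirected graph of diameter $D$. Put $h=\lceil\log_2N\rceil$. Let $\Delta$ be the least number such that $\lfloor N/2\rfloor$ agents have degree at most $\Delta$. It is at most twice the average degree, and it enters only the converse results.

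In round $t$, agent $n$ predicts, observes $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$, and then sends $b$ bits to each neighbor. Links are synchronous and reliable, and local computation is unrestricted. We write $\bar g_t=N^{-1}\sum_ng_{n,t}$. The letter $C$ denotes a universal constant that may change from line to line.

### B. Codes

**Definition 1 (Code).** A code is a sequence of nonempty sets $Q_1,Q_2,\ldots\subset\mathcal H$ with $|Q_k|\le2^k$. Its $k$-bit distortion at $u$ is

$$
\delta_k(u)=\min_{q\in Q_k,\ \theta\in\mathbb R}\|u-\theta q\|\le\|u\|.
$$

Its *transmission cost* is

$$
\Gamma_T(u)=\|u\|\sqrt{\min\{D,T\}}+\max_{1\le t\le T}\sqrt t\,\delta_{bt}(u).\tag{1}
$$

The first term of (1) accounts for latency. In the second, $\delta_{bt}(u)$ is the error with which an agent who knew $u$ could describe it, up to scale, to a neighbor in $t$ rounds. If $u$ is described exactly from length $k$ onward, then $\Gamma_T(u)\le\|u\|(\sqrt D+\sqrt{k/b})$.

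## IV. Algorithm

### A. High-Level Idea

TOCO is a sum of *levels*. Each level competes with a dictionary of at most $2^k$ unit vectors and exchanges codewords of $O(k)$ bits.

Such codewords cannot approximate a gradient in norm, because the dictionary may span $2^k$ dimensions. However, they can be chosen so that the error is a vector of bounded norm plus a noise of variance $O(1/k)$ along each dictionary element. A radial potential pays for the first part. A second potential pays for the noise, and the variance $1/k$ cancels the logarithm of the dictionary size.

Codewords are never averaged and compressed again. Each agent proposes one, and a knockout tournament selects a single winner. Every match stores its error in a residual, and every choice is made greedily against the sum of the potentials. All agents learn the winner, so they all make the same prediction.

### B. Potentials and Predictions

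Fix an integer $k\ge1$ and a set $\mathcal A$ of $m$ unit vectors, with $1\le m\le2^k$. Let $V=\operatorname{span}\mathcal A$ and $\sigma=29/\sqrt k$. For integers $s\ge0$, define

$$
\phi_s(y)=\frac1{\sqrt{s+1}}\exp\Big(\frac{y^2}{2(s+1)}\Big),
$$

$$
F_s(A)=\phi_s\Big(\frac{\|A\|}4\Big),\qquad M_s(W)=\frac1m\sum_{a\in\mathcal A}\phi_s\Big(\frac{\langle a,W\rangle}\sigma\Big).
$$

The potential of a state $Y\in V$ is its cheapest split into signal and noise:

$$
\Phi_s(Y)=\min_{A\in V}\{F_s(A)+M_s(Y-A)\}.\tag{2}
$$

This function is convex, and $\Phi_0(0)=2$. The minimizer $A$ is unique because the objective is strictly convex and coercive. With $r=\|A\|/4$, set

$$
\operatorname{Bet}_s(Y)=\frac{\phi_{s+1}(r+1)-\phi_{s+1}(r-1)}8\,\frac A{\|A\|},
$$

and set $\operatorname{Bet}_s(Y)=0$ if $A=0$. In particular, $\operatorname{Bet}_s(0)=0$.

**Definition 2 (Admissible increment).** A random vector in $V$ is admissible if it equals $\tilde c+\xi$ for a finitely supported random pair $(\tilde c,\xi)$ in $V\times V$ such that $\|\tilde c\|\le4$ and

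$$
\mathbf E\,e^{\lambda\langle a,\xi\rangle}\le e^{\lambda^2\sigma^2/2}\qquad(a\in\mathcal A,\ \lambda\in\mathbb R).
$$

Since $\mathcal A$ spans $V$, this condition forces $\mathbf E\xi=0$.

**Lemma 1 (Codebook).** There is a set $\mathcal C\subset V$ with $|\mathcal C|\le2^{3k+11}$ that has the following property. For every $c\in V$ with $\|c\|\le1$, some random $z\in\mathcal C$ has mean $c$, and $z$, $-z$, and $c-z$ are all admissible.

The agents fix such a codebook in advance. The random vector $z$ is used only in the analysis.

### C. State and Update

Take a complete binary tree of height $h$. Its nodes are the binary strings $v$ of length $|v|\le h$, and its root is $\emptyset$. Each agent owns one leaf, and the remaining $2^h-N$ leaves are dummies with reward zero.

The state consists of a tracker $Y_s\in V$ and a residual $E_{v,s}\in V$ at each node, all initially zero. Ties are broken by a fixed rule.

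**Algorithm 1: step $s$ of one level, with scale $\kappa>0$.**

1. Predict $\kappa\operatorname{Bet}_s(Y_s)$. Each leaf $v$ then receives a reward $c_v\in V$ with $\|c_v\|\le1$.
2. Set $f_\emptyset(z)=\Phi_{s+1}(Y_s+z)$. For each internal node $v$, set
$$
f_{v0}(z)=f_{v1}(z)=f_v(z)+\tfrac12\Phi_{s+1}(E_{v,s}+z)+\tfrac12\Phi_{s+1}(E_{v,s}-z).
$$
3. Proceed from the leaves to the root. The candidates of a leaf are all of $\mathcal C$. An internal node has the two candidates $z_{v0},z_{v1}$ and the input $c_v=(z_{v0}+z_{v1})/2$. Node $v$ outputs the candidate $z_v$ that minimizes
$$
f_v(z)+\Phi_{s+1}(E_{v,s}+c_v-z).
$$
4. Update $E_{v,s+1}=E_{v,s}+c_v-z_v$ and $Y_{s+1}=Y_s+z_\emptyset$.

**Lemma 2 (Routing).** The leaves can be arranged so that one step of Algorithm 1 takes at most $2h\big(2D+\lceil2h(3k+11)/b\rceil\big)$ communication rounds. At the end of the step, every agent knows $Y_{s+1}$.

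### D. Operational Details

*Blocks.* A level divides time into blocks of $L$ rounds, each long enough for one step. It runs two copies of Algorithm 1, one for even blocks and one for odd blocks. The prediction is constant within a block. The reward of agent $n$ is the projection onto $V$ of $-L^{-1}\sum_tg_{n,t}$, summed over the block. The tournament for a block is played during the next block, so it ends before its copy predicts again.

*Levels.* For $j\ge0$, put $t_j=2^jD$ and $k_j=3bt_j$. The dictionary $\mathcal A_j$ consists of an orthonormal basis of $\operatorname{span}\{q,q'\}$ for each $q\in Q_{bt_j}$ and $q'\in Q_{bt_{j-1}}$, with $q'=0$ when $j=0$. Hence $|\mathcal A_j|\le2^{k_j}$. A level with an empty dictionary predicts zero. A codeword has at most $20bt_j$ bits, so by Lemma 2 a step takes at most $84h^2t_j$ communication rounds.

*Sharing the links.* Let $P_j$ be the least power of two that is at least $2(j+1)^2$, so that $\sum_j1/P_j<1$. Level $j$ communicates in the rounds of one residue class modulo $P_j$. These classes can be chosen disjoint, because the earlier ones are unions of classes modulo $P_j$ and have total density below one. Set

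$$
L_j=84h^2t_jP_j\le336h^2(j+1)^2t_j,\qquad\varepsilon_j=\frac\varepsilon{P_j},\qquad\kappa_j=\frac{\varepsilon_j}{24hL_j}.\tag{3}
$$

Every agent predicts $x_t=\sum_jx_t^{(j)}$, where $x_t^{(j)}$ is the prediction of level $j$. All levels use the subgradients observed at $x_t$. The sum is finite because $x_t^{(j)}=0$ for $t<2L_j$.

*Broadcast links.* If an agent must send one common payload to all its neighbors, as in [1], it can serve them in turn. This multiplies each $L_j$ by the maximum degree, and the bounds below by its square root.

## V. Main Results

We begin with the guarantee of a single level.

**Theorem 1 (Finite-dictionary template).** Run one level with block length $L$ and scale $\kappa=\varepsilon'/(24hL)$, and let $x_t$ be its predictions. For all vectors $g_{n,t}$ of norm at most one, all $T\ge1$, and all $u=\sum_{a\in\mathcal A}\theta_aa$,

$$
\sum_{t<T}\langle\bar g_t,x_t-u\rangle\le\varepsilon'+Ch\|\theta\|_1\sqrt{LT\log\Big(e+\frac{Ch\|\theta\|_1T}{\varepsilon'}\Big)}.
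$$

The size of the dictionary enters only through $L$. For the full algorithm, we collect the logarithms in

$$
\Lambda_T(u)=\log^2(2N)\,\log^2(2T)\,\sqrt{\log\big(2NT(1+\|u\|/\varepsilon)\big)},
$$

and we let $\widetilde O$ hide the factor $C\Lambda_T(u)$.

**Theorem 2 (Every code gives a regret bound).** Fix any real Hilbert space, connected graph, integer $b\ge1$, code, and $\varepsilon>0$. On every sequence of convex $1$-Lipschitz losses, TOCO satisfies

$$
R_{n,T}(u)=R_T^{\rm net}(u)\le\varepsilon+C\Lambda_T(u)\,\Gamma_T(u)\sqrt T\tag{4}
$$

simultaneously for all agents $n$, all $T\ge1$, and all $u\in\mathcal H$.

**Corollary 1 (Unknown structure).** Let $K_1,K_2,\ldots$ be sets of unit vectors. Suppose that $K_i$ has an $r$-net of size at most $(2/r)^{d_i}$ for every $r\in(0,1]$, where $d_i\ge1$. Then a single code gives

$$
R_T^{\rm net}(u)\le\varepsilon+\widetilde O\bigg(\|u\|\sqrt{T\Big(D+\frac{d_i+\log i}b\Big)}\bigg)
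$$

for every $i$ and every multiple $u$ of a point of $K_i$. In particular, the numerator $d_i+\log i$ can be replaced by

- $\log(2i)$ for the $i$th direction of any fixed list;
- $s\log(ed/s)$ for $s$-sparse vectors in $\mathbb R^d$, for all $s\le d$ at once;
- $s(p+p')$ for $p\times p'$ matrices of rank $s$, for all $s$ at once.

**Corollary 2 (Infinite dimension).** Let $\mathcal H$ be separable and infinite-dimensional, and let $b\ge1$.

(a) A single code gives $\limsup_{T\to\infty}R_T^{\rm net}(u)/T\le0$ for every $u\in\mathcal H$, uniformly over loss sequences.

(b) Fix $\alpha>0$, and let $\|u\|_\alpha^2=\sum_ii^{2\alpha}u_i^2$ in an orthonormal basis. A single code gives

$$
R_T^{\rm net}(u)\le\varepsilon+\widetilde O\Big(\|u\|\sqrt{DT}+C_\alpha\|u\|_\alpha\,b^{-\alpha}\,T^{\max\{1/2,\,1-\alpha\}}\Big).
$$

We next show that guarantees of the form (4) are essentially the only ones.

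**Definition 3 (Regular guarantee).** A function $B_t(u)\in(0,\infty]$, defined for $t\ge1$ and $u\in\mathcal H$, is regular if $B_t(u)\ge B_t(0)$ and $B_t(u)/\sqrt t$ is nondecreasing in $t$.

No convexity, symmetry, or continuity in $u$ is required. The rate $\widetilde O(\max\{1,\|u\|\}\sqrt t)$ of [1] has this form.

A *static instance with target $u$* gives the loss $\|x-u\|$ to a fixed set of agents in every round, and the loss zero to the others. Let $D_\circ\ge1$ be the largest distance between two sets of at least $N/4$ agents each.

**Theorem 3 (Every regret bound gives a code).** Let $B$ be regular. Consider any protocol with $b$-bit links, possibly using shared randomness.

(a) Suppose that $\mathbf ER_{n,t}(u)\le B_t(u)$ for all $n,t,u$ on all static instances with target $u$. Then some code satisfies

$$
\Gamma_T(u)\sqrt T\le C\sqrt{\Delta+h}\;B_T(u)\qquad\text{for all }T\ge1,\ u\in\mathcal H.
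$$

(b) If only $\mathbf ER_t^{\rm net}(u)\le B_t(u)$ is assumed, the same holds with $\Delta+h+D/D_\circ$ in place of $\Delta+h$.

Theorems 2 and 3 immediately give the characterization.

**Corollary 3 (Learning and transmitting are equivalent).** On graphs of bounded average degree, the following statements about a regular $B$ are equivalent, up to an additive $\varepsilon$ and factors polylogarithmic in $N$, $T$, and $1+\|u\|/\varepsilon$.

1. Some code has $\Gamma_T(u)\sqrt T\le B_T(u)$ for all $T$ and $u$.
2. A deterministic protocol attains $B$ at every agent on every loss sequence, and has regret at most $\varepsilon$ at the origin.
3. A randomized protocol attains $B$ at every agent in expectation on static instances.

The same equivalence holds for network regret when $D/D_\circ$ is also bounded, as on paths, rings, and two-dimensional grids and tori.

Theorem 3 uses the guarantee at small horizons. The next statement shows that the term $\sqrt{Tk/b}$ is not merely a start-up cost. It is a variant of the orthogonal adversary of [23], with a rate of the familiar type [11], [14], and we include it for completeness.

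**Proposition 1 (Fixed horizon).** Let $k\ge9$ and $\dim\mathcal H\ge k/3$. There is a set of at most $2^k$ unit vectors with the following property. For every $T$ and every deterministic protocol, there are linear losses, an agent $n$, and a vector $u$ in the set such that

$$
R_{n,T}(u)\ge C^{-1}\min\Big\{T,\sqrt{T\big(D+k/(\Delta b)\big)}\Big\}.
$$

## VI. Analysis

We first show that a tournament step increases the total potential by at most the reward earned. Duality then gives Theorem 1, and chaining gives Theorem 2. The converse is a covering argument.

### A. Coin Betting with Admissible Increments

The potential (2) is used through its convexity and two further facts, which are proved in the Appendix.

**Lemma 3 (One step).** For every $Y\in V$ and every admissible $z$,

$$
\mathbf E\,\Phi_{s+1}(Y+z)\le\Phi_s(Y)+\langle\operatorname{Bet}_s(Y),\mathbf Ez\rangle.
$$

**Lemma 4 (Conjugate).** Let $u=\sum_a\theta_aa$ and $\rho=\|\theta\|_1$. For all $Y\in V$, $S\ge0$, and $\kappa>0$,

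$$
\langle u,Y\rangle-\kappa\Phi_S(Y)\le U_S:=64\rho\sqrt{(S+1)\log\big(e+29\rho(S+1)/\kappa\big)}.
$$

### B. Tournament Tracking

Consider one copy of Algorithm 1, and let $\bar c_s=2^{-h}\sum_{|v|=h}c_v$ be the average leaf reward at step $s$. The average input at each depth $i<h$ equals the average output at depth $i+1$. Hence

$$
\sum_v2^{-|v|}(c_v-z_v)=\bar c_s-z_\emptyset .
$$

Summing over steps gives the conservation law

$$
\sum_{s<S}\bar c_s=Y_S+\sum_v2^{-|v|}E_{v,S}.\tag{5}
$$

Define the total potential with the same weights:

$$
\Psi_s=\Phi_s(Y_s)+\sum_v2^{-|v|}\Phi_s(E_{v,s}).
$$

The weights add up to $h+2$, so $\Psi_0=2(h+2)$.

**Lemma 5 (Tournament inequality).** For every choice of leaf rewards,

$$
\Psi_{s+1}\le\Psi_s+\langle\operatorname{Bet}_s(Y_s),\bar c_s\rangle.
$$

*Proof.* Let $v$ be an internal node, and write $E=E_{v,s}$. The minimum over its two candidates is at most their average, so

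$$
\begin{aligned}
f_v(z_v)+\Phi_{s+1}(E_{v,s+1})\le{}&\tfrac12f_v(z_{v0})+\tfrac12f_v(z_{v1})\\
&+\tfrac12\Phi_{s+1}\Big(E+\frac{z_{v1}-z_{v0}}2\Big)+\tfrac12\Phi_{s+1}\Big(E+\frac{z_{v0}-z_{v1}}2\Big).
\end{aligned}
$$

By convexity, $\Phi_{s+1}(E+(z-z')/2)\le\frac12\Phi_{s+1}(E+z)+\frac12\Phi_{s+1}(E-z')$. Applying this to the last two terms gives

$$
f_v(z_v)+\Phi_{s+1}(E_{v,s+1})\le\tfrac12f_{v0}(z_{v0})+\tfrac12f_{v1}(z_{v1}).\tag{6}
$$

Now let $v$ be a leaf, and let $z$ be the random codeword that Lemma 1 provides for $c_v$. The minimum of the leaf's objective over $\mathcal C$ is at most its expectation at $z$. Apply Lemma 3 to each term of the objective:

- The tracker term is at most $\Phi_s(Y_s)+\langle\operatorname{Bet}_s(Y_s),c_v\rangle$.
- For a strict ancestor $v'$, the linear terms from $z$ and $-z$ cancel, leaving $\Phi_s(E_{v',s})$.
- The increment $c_v-z$ has mean zero, so the leaf's own term is at most $\Phi_s(E_{v,s})$.

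Writing $v'\preceq v$ for $v$ and its ancestors, we obtain

$$
f_v(z_v)+\Phi_{s+1}(E_{v,s+1})\le\Phi_s(Y_s)+\langle\operatorname{Bet}_s(Y_s),c_v\rangle+\sum_{v'\preceq v}\Phi_s(E_{v',s}).\tag{7}
$$

Multiply (6) and (7) by $2^{-|v|}$ and add over all nodes. Every term $f_v(z_v)$ cancels except $f_\emptyset(z_\emptyset)=\Phi_{s+1}(Y_{s+1})$, so the left side becomes $\Psi_{s+1}$. The leaves below a node $v'$ have total weight $2^{-|v'|}$, so the right side becomes $\Psi_s+\langle\operatorname{Bet}_s(Y_s),\bar c_s\rangle$. ∎

### C. From Tracking to Regret

*Proof of Theorem 1.* Put $\rho=\|\theta\|_1$. If $T\le2L$, all predictions are zero and the left side is at most $\rho T\le\rho\sqrt{2LT}$.

Suppose that $T>2L$, and put $S=\lceil T/(2L)\rceil$, so that $S+1\le3T/(2L)$. Set all gradients from round $T$ onward to zero, which changes no earlier prediction. For either copy, Lemma 5, (5), and Lemma 4 give

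$$
\begin{aligned}
\sum_{s<S}\langle\bar c_s,u-\kappa\operatorname{Bet}_s(Y_s)\rangle
&\le\kappa\Psi_0+\big[\langle u,Y_S\rangle-\kappa\Phi_S(Y_S)\big]\\
&\quad+\sum_v2^{-|v|}\big[\langle u,E_{v,S}\rangle-\kappa\Phi_S(E_{v,S})\big]\\
&\le(h+2)(2\kappa+U_S).
\end{aligned}
$$

Since $x_t,u\in V$, the sum in the theorem equals $2^hL/N\le2L$ times the total of this quantity over the two copies. Using $h+2\le3h$, it is at most

$$
24hL\kappa+12hLU_S\le\varepsilon'+941h\rho\sqrt{LT\log\big(e+1044h\rho T/\varepsilon'\big)}.\qquad∎
$$

*Proof of Theorem 2.* All agents predict $x_t$, so their regrets coincide. By convexity, the common value is at most $\sum_{t<T}\langle\bar g_t,x_t-u\rangle$. If $T<D$, all predictions are zero and this sum is at most $T\|u\|\le\Gamma_T(u)\sqrt T$.

Otherwise, let $J$ be the largest index with $t_J\le T$. For $0\le j\le J$, let $u^{(j)}$ be a multiple of a point of $Q_{bt_j}$ at distance $\delta_{bt_j}(u)$ from $u$. It is an orthogonal projection of $u$, so $\|u^{(j)}\|\le\|u\|$. Put $u^{(-1)}=0$ and $w_j=u^{(j)}-u^{(j-1)}$, and put $w_j=0$ for $j>J$. Then

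$$
R_T^{\rm net}(u)\le\sum_{j\ge0}\sum_{t<T}\langle\bar g_t,x_t^{(j)}-w_j\rangle+T\delta_{bt_J}(u).\tag{8}
$$

Since $T<2t_J$, the last term is at most $\sqrt{2T}\,\Gamma_T(u)$.

Each $w_j$ is a combination of at most two orthonormal elements of $\mathcal A_j$. Its coefficients therefore have $\ell_1$ norm $\rho_j\le\sqrt2\|w_j\|\le3\|u\|$. Moreover, $\|w_0\|\le\|u\|$, and $\|w_j\|\le\delta_{bt_j}(u)+\delta_{bt_{j-1}}(u)$ for $1\le j\le J$. By (1),

$$
\rho_j\sqrt{t_j}\le4\Gamma_T(u).
$$

Theorem 1 and (3) now bound the contribution of a level $j\le J$ to (8) by

$$
\varepsilon_j+Ch^2(j+1)\,\Gamma_T(u)\sqrt{T\log\big(2NT(1+\|u\|/\varepsilon)\big)}.
$$

A level $j>J$ contributes at most $\varepsilon_j$. Since $\sum_j\varepsilon_j\le\varepsilon$ and $J+1\le\log_2(2T)$, summing proves (4). ∎

### D. From Protocols to Codes

**Lemma 6 (Covering).** Fix $t\ge1$ and a function $\beta:\mathcal H\to(0,\infty]$ with $\inf\beta>0$. Suppose that a protocol has $\mathbf ER_t^{\rm net}(u)\le\beta(u)$ on all static instances with target $u$, for every $u$. Then there is a nonempty set $X_t$ of at most $N2^{\Delta bt}$ points such that

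$$
\operatorname{dist}(u,X_t)\le27\beta(u)/t\qquad(u\in\mathcal H).
$$

*Proof.* Choose $\lfloor N/2\rfloor$ agents of degree at most $\Delta$, and call them listeners. Give them zero losses, and give $\|x-u\|$ to the other agents.

Once all random seeds are fixed, a listener's prediction in round $t'$ is a function of at most $\Delta bt'$ received bits. Let $\mathcal X$ be the random set of all predictions that listeners can make before round $t$. This set does not depend on $u$, and it has at most $(N/2)2^{\Delta bt}$ points. Since $\lfloor N/2\rfloor\lceil N/2\rceil\ge2N^2/9$,

$$
R_t^{\rm net}(u)\ge\tfrac29\,t\operatorname{dist}(u,\mathcal X).
$$

Suppose that $\beta(u)<\infty$. By Markov's inequality, the closed ball with center $u$ and radius $r(u)=9\beta(u)/t$ meets $\mathcal X$ with probability at least $1/2$. Hence any disjoint family of such balls has at most $N2^{\Delta bt}$ members.

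Select balls greedily. Among those disjoint from all earlier choices, take one whose radius is at most twice the infimum of their radii. This infimum is positive, and the process stops after at most $N2^{\Delta bt}$ choices. Let $X_t$ be the set of centers, or $\{0\}$ if there are none.

For $u$ with $\beta(u)<\infty$, let $q$ be the center of the first selected ball that meets the ball of $u$. The ball of $u$ was still eligible when $q$ was chosen, so $r(q)\le2r(u)$. Therefore $\|u-q\|\le3r(u)$. ∎

*Proof of Theorem 3.* Write $\psi=B_T(u)/\sqrt T$. By regularity, $B_t(0)\le B_t(u)\le\psi\sqrt t$ for all $t\le T$.

We first bound the latency term. Consider the two static instances in which a set $\mathcal I$ of agents has target $u$ or target $0$. For fixed seeds, an agent at distance at least $t$ from $\mathcal I$ makes the same first $t$ predictions in both. Since $\|x-u\|+\|x\|\ge\|u\|$, its two regrets add up to at least $(|\mathcal I|/N)\,t\|u\|$. The regrets of all other agents are nonnegative.

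For (a), take two agents at distance $D$. Every agent is at distance at least $\lceil D/2\rceil$ from one of them, so one of them is that far from at least $N/2$ agents. With these agents as $\mathcal I$, we get

$$
\|u\|\sqrt t\le4\psi\qquad\text{for }1\le t\le\min\{T,\lceil D/2\rceil\}.
$$

For (b), the two sets that define $D_\circ$ give

$$
\|u\|\sqrt t\le32\psi\qquad\text{for }1\le t\le\min\{T,D_\circ\}.
$$

Thus the first term of (1) is at most $C\psi$ in case (a), and at most $C\sqrt{D/D_\circ}\,\psi$ in case (b). In both cases $\|u\|\le32\psi$.

Both hypotheses allow us to apply Lemma 6 with $\beta=B_t$. Put $\nu=\Delta+h$, so that $|X_t|\le2^{\nu bt}$. Define $Q_k=X_{\lfloor k/(\nu b)\rfloor}$, with $X_0=\{0\}$. This is a code, and it depends on neither $T$ nor $u$.

If $t'<\nu$, then $\sqrt{t'}\,\delta_{bt'}(u)\le\sqrt\nu\,\|u\|\le32\sqrt\nu\,\psi$. If $\nu\le t'\le T$, put $t=\lfloor t'/\nu\rfloor$. Then $t'\le2\nu t$, and

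$$
\sqrt{t'}\,\delta_{bt'}(u)\le\sqrt{2\nu t}\cdot\frac{27B_t(u)}t\le39\sqrt\nu\,\psi.
$$

This bounds the second term of (1). ∎

**Remark.** Lemma 6 concerns a single horizon. The unit ball of an infinite-dimensional space has no finite cover of radius $1/2$, so no sublinear bound there can depend on $u$ only through $\|u\|$. The same lemma, with the covering estimate quoted in the proof of Corollary 2, shows that the exponent $1-\alpha$ in Corollary 2(b) is optimal for $\alpha<1/2$.

## VII. Conclusion

Under a bit budget, a parameter-free network can pay for the description of its comparator instead of the dimension of its decision space. One deterministic construction achieves this for every code, and on sparse graphs codes account for all regular guarantees up to logarithmic factors.

These results are information-theoretic. A level searches a codebook whose size is polynomial in $2^k$, so general codes require exponential time. We have not optimized the logarithms, and on dense graphs the converse loses a factor $\sqrt\Delta$. Efficient versions for structured codes, and versions that need no spanning tree, remain open.

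## Appendix: Proof Details

*Codebook.* We use the standard symmetrization inequality. If $X_i$ are independent integrable random vectors, $\epsilon_i$ are independent uniform signs, and $f$ is convex, then

$$
\mathbf Ef\Big(\sum_i(X_i-\mathbf EX_i)\Big)\le\mathbf Ef\Big(2\sum_i\epsilon_iX_i\Big).\tag{9}
$$

*Proof of Lemma 1.* Let $\mathcal N$ be a $1/4$-net of the unit sphere of $V$, consisting of at most $9^m$ unit vectors. A *seed* is a tuple $(\zeta_1,\dots,\zeta_k)$ of independent standard Gaussian vectors in $V$. For $w\in\mathcal N$, put

$$
\hat w=\sqrt{\frac\pi2}\,\frac1k\sum_{i=1}^k\operatorname{sign}\langle w,\zeta_i\rangle\,\zeta_i,\qquad\eta=\hat w-w.
$$

Rotational invariance gives $\mathbf E\eta=0$. The vectors $\epsilon_i\operatorname{sign}\langle w,\zeta_i\rangle\zeta_i$ are again independent standard Gaussians. Hence (9) gives $\mathbf Ef(\eta)\le\mathbf Ef(\sigma_0Z)$ for every convex $f$, where $\sigma_0^2=2\pi/k$ and $Z$ is standard Gaussian in $V$. In particular, with $K^2=8\sigma_0^2$,

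$$
\mathbf E\|\eta\|^2\le2\pi m,\qquad\mathbf E\,e^{2\langle a,\eta\rangle^2/K^2}\le\sqrt2\quad(a\in\mathcal A).
$$

A *batch* consists of $512m$ independent seeds. Call it *good for $w$* if both of the following hold:

1. The batch average $\bar\eta$ has norm at most $1/4$.
2. For every $a\in\mathcal A$, the batch average of $e^{\langle a,\eta\rangle^2/K^2}$ is at most $2$.

By Markov's inequality, the first condition fails with probability at most $32\pi/512$. Each variable in the second has mean at most $2^{1/4}$ and variance at most $\sqrt2$. By Chebyshev's inequality and a union bound, the second condition fails with probability at most $3/512$. So a batch is good for $w$ with probability at least $1/2$.

Draw $4m$ independent batches. Since $9^m2^{-4m}<1$, there is an outcome in which every $w\in\mathcal N$ has a good batch. Fix this outcome, and fix one good batch for each $w$. Let $\mathcal C$ consist of the vectors

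$$
2\sqrt{\frac\pi2}\,\frac1k\sum_{i=1}^k\pm\zeta_i
$$

over all seeds drawn and all sign patterns. Then $|\mathcal C|\le2^{11}m^22^k\le2^{3k+11}$.

Put $y_w=2(w+\bar\eta)$, using the good batch of $w$, so that $\|y_w\|\le5/2$. Every unit vector $x\in V$ lies within $1/2$ of some $y_w/2$, and then $\langle x,y_w\rangle\ge1$. By separation, the convex hull of the $y_w$ contains the unit ball of $V$.

Given $c$, choose a random $w$ with $\mathbf Ey_w=c$, and then a uniform seed from its good batch. Set

$$
z=2\hat w=y_w+\xi,\qquad\xi=2(\eta-\bar\eta).
$$

Then $z\in\mathcal C$ and $\mathbf Ez=c$. Conditionally on $w$, the second property of a good batch gives $\mathbf E\langle a,\eta\rangle^{2i}\le i!\,K^{2i}$ for all $i\ge1$. By (9) and $(2i)!\ge2^i(i!)^2$,

$$
\mathbf E\,e^{\lambda\langle a,\xi\rangle}\le\mathbf E\cosh\big(4\lambda\langle a,\eta\rangle\big)\le\sum_{i\ge0}\frac{(4\lambda K)^{2i}\,i!}{(2i)!}\le e^{8\lambda^2K^2}\le e^{\lambda^2\sigma^2/2}.
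$$

The last step uses $16K^2=256\pi/k\le\sigma^2$. Averaging over $w$ preserves the bound, which also holds for $-\xi$. Finally, $y_w$, $-y_w$, and $c-y_w$ have norm at most $4$. Therefore $z$, $-z$, and $c-z$ are admissible. ∎

*Network routing.* We use a classical pairing fact: any even multiset of vertices of a tree can be paired by edge-disjoint paths. To see this, take a pairing of least total length. If two of its paths shared an edge, pairing their endpoints on each side of that edge would shorten it.

*Proof of Lemma 2.* Fix a breadth-first spanning tree, in which every path has at most $2D$ edges. Each agent hosts its own leaf, and the dummy leaves are hosted arbitrarily. Build the tournament from the bottom. At each depth, pair the hosts by edge-disjoint paths, and let the host of $v0$ also host the parent $v$.

We maintain the invariant that the host of $v$ knows $Y_s$ and $E_{v',s}$ for all $v'\preceq v$. It can therefore evaluate the objective of $v$.

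In $h$ upward phases, the host of each $v1$ sends $z_{v1}$ to the host of $v$, which computes $z_v$. In $h$ downward phases, the host of $v$ sends the host of $v1$ the pairs $(z_{v'0},z_{v'1})$ for all $v'\preceq v$. From these pairs, each host repeats the decisions of its ancestors and updates their residuals and the tracker. This restores the invariant. Every agent hosts a leaf, so every agent knows $Y_{s+1}$.

A phase sends at most $2h$ codewords along each of several edge-disjoint paths. With pipelining, it takes at most $2D+\lceil2h(3k+11)/b\rceil$ rounds. ∎

*Potential estimates.* The Gaussian integral

$$
\phi_s(y)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{\lambda y-\lambda^2(s+1)/2}\,d\lambda
$$

shows that

$$
\mathbf E\,\phi_{s+1}(y+X)\le\phi_s(y)\quad\text{whenever }\mathbf Ee^{\lambda X}\le e^{\lambda^2/2}\text{ for all }\lambda.\tag{10}
$$

*Proof of Lemma 3.* Let $A$ attain (2), and write $z=\tilde c+\xi$ as in Def. 2. Then

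$$
\Phi_{s+1}(Y+z)\le F_{s+1}(A+\tilde c)+M_{s+1}(Y-A+\xi).
$$

By (10), the expectation of the last term is at most $M_s(Y-A)$.

Put $r=\|A\|/4$ and $\gamma=\langle\tilde c/4,A/\|A\|\rangle\in[-1,1]$, with $\gamma=0$ if $A=0$. Then

$$
\frac{\|A+\tilde c\|^2}{16}\le\frac{1+\gamma}2(r+1)^2+\frac{1-\gamma}2(r-1)^2.
$$

The value $\phi_{s+1}(y)$ is an increasing convex function of $y^2$. Therefore

$$
\begin{aligned}
F_{s+1}(A+\tilde c)&\le\frac{1+\gamma}2\phi_{s+1}(r+1)+\frac{1-\gamma}2\phi_{s+1}(r-1)\\
&\le F_s(A)+\langle\operatorname{Bet}_s(Y),\tilde c\rangle,
\end{aligned}
$$

where the second step applies (10) to a uniform sign. Take expectations and use $\mathbf E\tilde c=\mathbf Ez$. ∎

*Proof of Lemma 4.* We first show that, for real $\vartheta,y$ and $\kappa'>0$,

$$
\vartheta y-\kappa'\phi_S(y)\le|\vartheta|\sqrt{2(S+1)\log\big(1+|\vartheta|(S+1)/\kappa'\big)}.\tag{11}
$$

We may assume that $\vartheta\ne0$. Put $p=|\vartheta|(S+1)/\kappa'$ and $r=\sqrt{2\log(1+p)}$, and write $|y|=\sqrt{S+1}\,(r+x)$. The left side of (11) is at most

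$$
|\vartheta|\sqrt{S+1}\,\big(r+x-p^{-1}e^{(r+x)^2/2}\big).
$$

This proves (11) when $x\le0$. When $x>0$, use $e^{(r+x)^2/2}\ge(1+p)e^{x^2/2}\ge px$.

Now let $A$ attain (2) at time $S$. Then $\langle u,Y\rangle-\kappa\Phi_S(Y)$ equals

$$
\big[\langle u,A\rangle-\kappa F_S(A)\big]+\sum_a\Big[\theta_a\langle a,Y-A\rangle-\frac\kappa m\phi_S\Big(\frac{\langle a,Y-A\rangle}\sigma\Big)\Big].
$$

Put $\lambda_0=\log(e+29\rho(S+1)/\kappa)\ge1$. Since $\|u\|\le\rho$, (11) with $\vartheta=4\rho$ bounds the first bracket by $4\rho\sqrt{2(S+1)\lambda_0}$.

For the sum, apply (11) with $\vartheta=\sigma\theta_a$ and $\kappa'=\kappa/m$. Each logarithm is at most $\log m+\lambda_0\le2k\lambda_0$. Hence the sum is at most

$$
\sigma\rho\sqrt{4k(S+1)\lambda_0}=58\rho\sqrt{(S+1)\lambda_0}.
$$

The two bounds add up to at most $U_S$. ∎

*Concrete codes.* Both corollaries follow by estimating (1).

*Proof of Corollary 1.* Put $p_i=\log_2(2i^2)$. For each $i$ with $k\ge p_i+d_i$, include in $Q_k$ a net of $K_i$ with radius $2^{1-(k-p_i)/d_i}$ and at most $2^{k-p_i}$ points. If there is no such $i$, let $Q_k=\{0\}$. Since $\sum_i2^{-p_i}<1$, this defines a code.

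Let $u$ be a multiple of a point of $K_i$. For $k\le2(p_i+d_i)$, use $\delta_k(u)\le\|u\|$. For larger $k$, use $\delta_k(u)\le2^{1-k/(2d_i)}\|u\|$. In both cases,

$$
\sqrt k\,\delta_k(u)\le C\|u\|\sqrt{p_i+d_i},
$$

and Theorem 2 applies.

For the examples, a single direction has $d_i=1$. The $s$-sparse unit vectors have $r$-nets of size $(ed/s)^s(3/r)^s$. The rank-$s$ matrices of unit Frobenius norm have $r$-nets of size $(9/r)^{s(p+p'+1)}$ [24]. In the last two cases, take $i=s$. ∎

*Proof of Corollary 2.* For (a), apply Corollary 1 to a dense list of directions. If $u'$ is a multiple of a listed direction, then

$$
R_T^{\rm net}(u)\le R_T^{\rm net}(u')+T\|u-u'\|\le o(T)+T\|u-u'\|.
$$

The $o(T)$ term does not depend on the losses, and $u'$ can be arbitrarily close to $u$.

For (b), the least radius at which $2^k$ balls cover $\{\|u\|_\alpha\le1\}$ is of order $k^{-\alpha}$, with constants depending on $\alpha$ [25, Sec. 1.3]. Taking their centers as $Q_k$ gives $\delta_k(u)\le C_\alpha\|u\|_\alpha k^{-\alpha}$. Substitute this in (1). ∎

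*Fixed-horizon lower bound.* We use the following cap estimate [26]: a uniform unit vector in dimension $d'$ has inner product greater than $1/2$ with a given unit vector with probability at most $e^{-d'/8}$.

*Proof of Proposition 1.* Let $V$ be a subspace of dimension $d=\lfloor k/3\rfloor\ge3$. The set in the statement is a $1/2$-net of its unit sphere, of size at most $5^d\le2^k$.

Fix an agent $n$ and a set $\mathcal I\not\ni n$ of at least $N/2$ agents. Give the agents in $\mathcal I$ the loss $-\langle c_t,x\rangle$, with $c_t\in V$ and $\|c_t\|\le1$, and give zero to the others. Split time into blocks of length $\tau\le T$, using zero losses in leftover rounds. Let $G$ denote the sum of the $c_t$ before the current block.

We will arrange that, in every block, $\sum_t\langle c_t,x_{n,t}\rangle=0$, while $\sum_tc_t$ is orthogonal to $G$ and has norm at least $3\tau/4$. The final sum then has norm at least $\frac34\tau\sqrt{\lfloor T/\tau\rfloor}$. Hence some $u$ in the net has $R_{n,T}(u)\ge\sqrt{\tau T}/8$.

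First take $\tau=\min\{T,\lceil D/2\rceil\}$, with $n$ at distance at least $\lceil D/2\rceil$ from $\mathcal I$, as in the proof of Theorem 3. The predictions of $n$ in a block are determined before the block starts. Use one unit vector $c_t$ throughout the block, orthogonal to $G$ and to the sum of these predictions.

Next suppose that $d\ge16\Delta b$, and take $\tau=\min\{T,\lfloor d/(16\Delta b)\rfloor\}$. Let $n$ have least degree, and let $\mathcal I$ contain all other agents. Given the past, agent $n$ has at most $2^{d/16}$ possible predictions in the block. Project each onto $V'=V\cap G^\perp$ and normalize it to a vector $\hat x$, with $\hat x=0$ if the projection vanishes.

Since $2\cdot2^{d/16}e^{-(d-1)/8}<1$, the cap estimate gives a unit vector $w\in V'$ with $|\langle w,\hat x\rangle|\le1/2$ for all of them. Put

$$
c_t=w-\langle w,\hat x_{n,t}\rangle\,\hat x_{n,t}.
$$

This vector has norm at most one, is orthogonal to $x_{n,t}$ and $G$, and satisfies $\langle c_t,w\rangle\ge3/4$, as required.

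If $d<16\Delta b$, then $k/(\Delta b)\le CD$ and the first choice of $\tau$ suffices. Otherwise, take the larger of the two choices. ∎
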